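# Truthful Data Acquisition for Every Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer of training data must decide how much to buy from sellers whose costs are private. Ilyas, Saberi, and Velegkas (2026) studied this problem under a budget on the sellers' total cost, gave approximately truthful mechanisms for linear regression, and asked about nonconvex learners. For general learners, even the exact optimum cannot be implemented truthfully. We determine the price of truthfulness for *all* learners. If no seller takes more than a $\theta$ fraction of the optimal purchase, then enlarging the budget by a factor $1+\Theta(\sqrt\theta)$ is sufficient, and in the worst case necessary, to match the optimal loss with a mechanism that is exactly truthful in expectation. A factor $2$ suffices in every market. The mechanism calls the buyer's optimizer four times. We also obtain a constant factor with universal truthfulness, and an almost constant factor deterministically. Finally, any acquisition heuristic over $k$ sellers can be made truthful with one call and a factor $O(\log k)$, and this is optimal up to $O(\log\log k)$.

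## 1. Introduction

Proprietary training data must be bought from providers who know their own costs and may misreport them. Ilyas et al. (2026) model this as a procurement auction. Each of $k$ sellers reports a cost per sample, and the buyer chooses quantities that minimize its loss subject to a budget on the total cost of producing the data. Truthful payments exist exactly when the purchase rule is *monotone*, meaning that a seller who reports a higher cost sells no more.

They prove that the optimal purchase for least squares is monotone, and that inexact optimization can break monotonicity. They restore approximate monotonicity by regularizing, at the expense of the loss. They call the resulting tension a trilemma between compute, truthfulness, and utility, and leave nonconvex learners open.

Their monotonicity proof uses the homogeneity of the least-squares objective. Without homogeneity, the difficulty appears before computation plays any role. Suppose a learner prefers curated data but needs a corpus of a certain size. With $v$ units of curated data and $u$ units of filler, let its loss be
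$$-v+8\,(9/8-u-v)_+ .$$
Let the budget and the price of curated data be $1$. When filler costs $1/2$, the optimum buys $u=1/4$. When filler costs $3/4$, the buyer can afford less curated data and buys $u=1/2$. Filler is thus a *Giffen good*, and no payments make the optimum truthful, although the loss is convex.

We ask what truthfulness costs for an arbitrary learner, and how this cost depends on the optimizer that the buyer can run.

### 1.1. Informal model

We keep the market of Ilyas et al. (2026). About the learner we assume essentially only that extra data does not hurt, which holds whenever the buyer may discard samples.

**Measuring cost in budget.** An arbitrary loss has no natural scale. We therefore require the mechanism to *match* the best loss attainable with known costs and budget $B$, and allow it to buy data of total cost $\beta B$. We call $\beta$ the *budget factor*. As in the original model, the budget limits production cost and not payments.

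**Measuring compute in solver calls.** The buyer has a *solver*, which maps prices and a budget to a purchase. It is *consistent* if it always returns the best affordable option under some fixed ranking. One example is exact minimization of a fitted scaling law. Another is choosing from a list of mixtures scored by proxy models.

### 1.2. Informal Results

**The price of truthfulness is $1+\Theta(\sqrt\theta)$.** Suppose no seller accounts for more than a $\theta$ fraction of the budget in the optimal purchase. For every learner, a budget factor $1+2\sqrt\theta$ suffices (Theorem 1). A factor $1+\Omega(\sqrt\theta)$ is necessary, even for convex losses and with unlimited compute (Theorem 2). Truthfulness therefore becomes free as the market grows. With no assumption on market shares, the mechanism is simple: split $2B$ at a uniformly random point, spend each part optimally, and buy both bundles.

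**Stronger forms of truthfulness cost little more.** A constant expected factor suffices for a mechanism that is truthful for every outcome of its coins and every solver (Theorem 3). Deterministically, a factor $O(4^{\log^*(kH)})$ suffices, where $H$ bounds the ratio between a seller's possible costs and $\log^*$ is the iterated logarithm (Theorem 4).

**A provable trilemma.** Any heuristic can be made exactly truthful in expectation with one call, including payments, and a budget factor $O(\log k)$ (Theorem 5). Any single-call reduction that is truthful for every solver needs a factor $\Omega(\log k/\log\log k)$ (Theorem 6). A buyer can have any two of a single call, truthfulness regardless of the solver, and a constant budget factor, but not all three.

### 1.3. Overview of Techniques

Plot the quantity bought from one seller against the budget. A revealed-preference argument shows that, when this seller's price rises, the region under the new graph lies inside a *shear* of the region under the old one. Shears preserve area. We obtain Theorem 1 by making the expected purchase proportional to the area of a thin piece of this region.

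Theorem 3 combines the same geometry with a maximal inequality. Theorem 4 replaces the random budget by a target loss that takes few values under small price changes. For Theorem 2, we show that a monotone rule can follow a moving optimum only slowly. For Theorem 6, we show that a single call must insure the mechanism separately against solver errors at each price scale.

### 1.4. Related work

**Consumer theory.** The closest antecedent is the law of demand of Hildenbrand (1983). It says that demand obeying the weak axiom becomes monotone when averaged over a decreasing income density starting at zero. The monotonicity in the case $\theta=1$ of Theorem 1 is essentially his theorem. The new points are its localization to a narrow window of budgets, the guarantees on loss and cost for every outcome, and the matching lower bound.

Lemma 1 is a variant of the compensated law of demand (Samuelson, 1953). The picture of a sheared graph comes from scalar conservation laws (Brenier, 1984). Our opening example is the classical subsistence example of a Giffen good; see also Sørensen (2007). Vives (1987) shows that income effects are small when there are many goods, under curvature assumptions that we do not make.

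**Budgeted procurement.** Budget-feasible mechanisms (Singer, 2010) bound *payments*, and typically need additive or complement-free values. This literature covers large markets (Anari et al., 2014), experimental design (Horel et al., 2014), and divisible goods (Klumper & Schäfer, 2022). Bounding production cost instead lets us handle arbitrary complementarities.

**Black-box reductions.** General reductions from algorithms to truthful mechanisms face strong lower bounds (Chawla et al., 2012; Banihashem et al., 2026). These concern welfare under a fixed feasibility constraint, whereas we may enlarge the budget. Babaioff et al. (2009) give a reduction for single-value auctions whose loss is logarithmic in the range of values. Theorem 5 borrows bid resampling from Babaioff et al. (2015). They use it to compute payments for a rule that is already monotone, and we use it to create monotonicity as well.

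**Stable selection.** The recursion in Lemma 2 adapts those of Cole & Vishkin (1986) for coloring and of Bun et al. (2015) for private interior points.

## 2. Formal Model

**Definitions and setup.** Each of $k$ sellers has a private per-sample cost in a known bounded interval. We choose units so that $c\in[1,H]^k$ and $B=1$. A *bundle* is a vector $w\in\mathbb R_{\ge0}^k$ of quantities. In the Poissonized model of Ilyas et al. (2026), these are expected sample counts.

A *loss* is any coordinatewise nonincreasing, lower semicontinuous function $f:\mathbb R_{\ge0}^k\to\mathbb R\cup\{+\infty\}$. Semicontinuity ensures that minima exist. The *loss order* ranks $w$ above $w'$ if $f(w)<f(w')$, and breaks ties in favor of the lexicographically smaller bundle.

### 2.1. The data acquisition problem

For positive prices $c$, a budget $b\ge0$, and a cap $\theta\in(0,\infty]$, let
$$K_\theta(c,b)=\{w\ge0:\ \langle c,w\rangle\le b,\ \ c_iw_i\le\theta\text{ for all }i\},\qquad \mathrm{OPT}_\theta(c)=\min_{K_\theta(c,1)}f .$$
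We omit the subscript when $\theta=\infty$. Note that $\mathrm{OPT}_\theta(c)=\mathrm{OPT}(c)$ whenever some optimal bundle spends at most $\theta$ on each seller. This always holds for $\theta=1$. Only Lemma 1 and Section 3.2 use caps.

**Definition 1** (Solvers). *A solver is a measurable map $A$ with $A(c,b)\in K_\theta(c,b)$.*

(a) *It is **consistent** if there is a set $\mathcal R\ni0$ of bundles, with a total order $\succeq$, such that $A(c,b)$ is always the top element of $\mathcal R\cap K_\theta(c,b)$.*

(b) *It is **exact** if (a) holds with $\mathcal R=\mathbb R_{\ge0}^k$ and the loss order.*

(c) *It is **$\eta$-accurate** if $A(c,b+\eta)\succeq x(c,b)$ in the loss order for all $c,b$, where $x$ is the exact solver.*

For example, a solver is $\eta$-accurate if its error in loss is smaller than the gain from $\eta$ more budget.

### 2.2. The mechanism design problem

A mechanism maps reports to a random bundle $w$ and payments $P$. Seller $i$ has utility $P_i-c_iw_i$.

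The mechanism is *truthful in expectation* if reporting $c_i$ maximizes expected utility for all reports of the others. It is *universally truthful* if this holds for each outcome of its coins. It is *individually rational* (IR) if a truthful seller's utility is never negative. We write $\bar w(c)=\mathbb E\,w(c)$.

**Fact 1** (Myerson, 1981; Archer & Tardos, 2001). *If a mechanism is truthful in expectation, then each $\bar w_i$ is nonincreasing in $c_i$. Conversely, any such rule is truthful in expectation when*
$$\mathbb E\,P_i(c)=c_i\bar w_i(c)+\int_{c_i}^H\bar w_i(t,c_{-i})\,dt. \tag{1}$$

## 3. Main Results and Proof Overviews

We start with the geometric lemma and then state the theorems. Their complete proofs are in the appendices.

### 3.1. Revealed preference

**Lemma 1** (Shear). *Let $x$ be a consistent solver. Let $c'=(t,c_{-i})$ with $t\ge c_i$, and suppose $x_i(c',b)\ge\xi>0$. Then $b'=b-(t-c_i)\xi$ is nonnegative and $x_i(c,b')\ge\xi$.*

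*Proof.* Let $y=x(c',b)$. Then $\langle c,y\rangle\le b-(t-c_i)y_i\le b'$, and $y$ satisfies the caps at $c$. Hence $b'\ge0$, and $z=x(c,b')$ satisfies $z\succeq y$.

Suppose $z_i<\xi$. Then $\langle c',z\rangle\le b'+(t-c_i)\xi=b$ and $tz_i\le ty_i\le\theta$. So $z\in K_\theta(c',b)$, which gives $y\succeq z$. Thus $y=z$, contradicting $z_i<\xi\le y_i$. ∎

### 3.2. The price of truthfulness

**How much extra budget is enough?** The mechanism below buys an optimal bundle for a budget slightly above $1$. It adds a small multiple of a truncated optimal bundle for a budget slightly below $1$.

---

**Algorithm 1** Two-budget acquisition

**Require:** reports $c$, cap $\theta\in(0,1]$, solver $x$ with cap $\theta$

1. Draw $U$ uniformly from $[0,1]$.
2. Compute $y=x(c,1+\sqrt\theta\,U)$ and $z=x(c,1-\theta U)$.
3. Buy $w_i=y_i+\sqrt\theta\,\min\{z_i,\ \theta(1-U)/c_i\}$ from each seller $i$.

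---

**Theorem 1** (Upper bound). *For every $\theta\in(0,1]$ and every consistent solver, Algorithm 1 is truthful in expectation and IR, with payments computed from two further calls. For every outcome of its coins,*
$$\langle c,w\rangle\le1+(2-\theta)\sqrt\theta,$$
*and $w$ dominates a bundle ranked at least as high as $x(c,1)$. With the exact solver for any loss $f$, it follows that $f(w)\le\mathrm{OPT}_\theta(c)$. In particular, $\theta=1$ gives $f(w)\le\mathrm{OPT}(c)$ at cost at most $2$.*

The proof is in Appendix A.1. The bound does not depend on $k$, $H$, or the learner. If $f$ is convex, buying $\bar w(c)$ gives a deterministic mechanism with the same bounds on loss and cost.

**Is this much necessary?** It is, up to the constant in front of $\sqrt\theta$, even if both guarantees need only hold in expectation.

**Theorem 2** (Lower bound). *For every $\theta\in(0,1]$ there is a market with $k\le32/\theta$ sellers, $H=4$, and a convex Lipschitz loss, in which $\mathrm{OPT}_\theta=\mathrm{OPT}$ and the following holds. If a mechanism is truthful in expectation and $\mathbb E f(w(c))\le\mathrm{OPT}(c)$ for all $c$, then for some $c$,*
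$$\mathbb E\langle c,w(c)\rangle\ge1+\sqrt\theta/168 .$$

The proof, in Appendix A.2, spreads the opening example over many sellers. Raising $O(1/\sqrt\theta)$ of their costs moves the optimum by a constant. With spare budget $\varepsilon$, a monotone rule can be forced to move only $O(\varepsilon)$ per raise.

### 3.3. Stronger forms of truthfulness

Let $\Gamma$ be the set of profiles in $[1,H]^k$ whose coordinates are powers of two. For any map $z:\Gamma\to\mathbb R^k_{\ge0}$, define its *envelope* on $\Gamma$ by
$$w_i(c)=\max\{z_i(t,c_{-i}):\ t\ge c_i,\ (t,c_{-i})\in\Gamma\}. \tag{2}$$
Extend it to $[1,H]^k$ by rounding each report down to a power of two.

The envelope is monotone and dominates $z$. It needs at most $1+k\log_2H$ evaluations of $z$, and these also determine the payments (1). The difficulty is to bound its cost, since each coordinate may come from a different bundle.

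**Can truthfulness hold for every coin toss and every solver?**

**Theorem 3** (Universal truthfulness). *Fix $\eta\ge0$. Draw $b$ uniformly from $[1,2]$ and buy the envelope of $c\mapsto A(c,b+\eta)$. For every solver $A$, this mechanism is universally truthful and IR, and makes at most $1+k\log_2H$ calls. If $A$ is $\eta$-accurate for a loss $f$, then $f(w)\le\mathrm{OPT}(c)$ always, and*
$$\mathbb E\langle c,w\rangle\le19+2(k+1)\eta .$$

Thus accuracy $1/k$ gives a constant factor, and solver errors never affect incentives. The proof, in Appendix B.1, bounds the envelope by a maximal function of the purchases at the true costs.

**Is randomness needed?** Without convexity, averaging bundles can destroy their value. Even so, determinism costs almost nothing asymptotically.

**Theorem 4** (Deterministic truthfulness). *For every loss there is a deterministic, truthful, IR mechanism with $f(w)\le\mathrm{OPT}(c)$ and*
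$$\langle c,w\rangle=O\big(4^{\log^*(kH)}\big)$$
*for all $c$. If the loss takes at most $N$ values, the cost can be made $O(4^{\log^*N})$, independently of $k$ and $H$.*

The proof is in Appendix B.2. Buying the cheapest bundle that reaches a *fixed* target loss is monotone. We choose the target so that sellers with little influence can produce only a few different targets, and bound the contribution of the remaining sellers directly. We make no efficiency claim for this mechanism.

### 3.4. Arbitrary heuristics with a single call

**Can one run of an untrusted pipeline be made truthful?** The next mechanism runs the heuristic on randomly inflated costs, keeps its *budget shares*, and spends those shares at the reported costs.

---

**Algorithm 2** Single-call acquisition

**Require:** reports $c$, budget factor $\beta$, any solver $A$ (possibly randomized)

1. Draw independent uniform $U_i\in(0,1]$ and set $c_i'=\min\{c_i/U_i,H\}$.
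2. Compute $y=A(c',\beta)$.
3. Buy $w_i=c_i'y_i/c_i$ from seller $i$ and pay $P_i=c_i'w_i$.

---

**Theorem 5** (Single-call upper bound). *For every solver, Algorithm 2 is truthful in expectation and IR, and always satisfies $w\ge y$ and $\langle c,w\rangle\le\beta$. If $\beta\ge\max\{16,4\ln k\}$, then every fixed bundle in $K(c,1)$ belongs to $K(c',\beta)$ with probability at least $1-8/\beta$.*

The mechanism therefore inherits the heuristic's guarantees. Suppose $f(A(p,b))\le\psi(\min_{K(p,b)}f)$ for all $p,b$ and some nondecreasing $\psi$. Then $f(w)\le\psi(\mathrm{OPT}(c))$ with probability at least $1-8/\beta$. The proof is in Appendix C.1.

**Is the logarithm necessary?** A *single-call reduction* sees the reports, queries the solver once at prices and a budget of its choice, and then buys a bundle. It may be randomized, and has no other access to $f$.

**Theorem 6** (Single-call lower bound). *Let $H\ge\sqrt k$. Suppose a single-call reduction is truthful in expectation for every solver. Suppose also that, given the exact solver of any loss, it satisfies $\mathbb E\langle c,w\rangle\le\beta$ and $\Pr[f(w)\le\mathrm{OPT}(c)]\ge9/10$ for all $c$. Then*
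$$\beta=\Omega(\log k/\log\log k).$$

The proof is in Appendix C.2. Both restrictions matter. With more calls, Theorem 3 gives a constant factor. If truthfulness is required only for consistent solvers, one call gives a constant factor (Remark 1).

## 4. Conclusion

Exact truthfulness in data acquisition does not require a well-behaved learner. With a consistent solver it costs a budget factor $1+\Theta(\sqrt\theta)$, and never more than $2$. With one call to an untrusted solver it costs a nearly logarithmic factor.

We have not determined the leading constant of $\sqrt\theta$, or closed the $\log\log k$ gap between Theorems 5 and 6. We also do not know whether deterministic mechanisms achieve an absolute constant for every nonconvex loss.

## Impact Statement

This work is theoretical. Its mechanisms cover truthful providers' costs and bound the total cost of production, but payments to providers can exceed that bound.

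# A. Omitted Proofs from Section 3.2

### A.1. Proof of Theorem 1

*Step 1: The expected purchase is an area.* Define
$$E_i(c)=\{(b,\xi):\ 0<\xi\le x_i(c,b),\quad b\le1+\sqrt\theta,\quad b-c_i\xi\ge1-\theta\}.$$
Its area is
$$|E_i(c)|=\int_{1-\theta}^{1+\sqrt\theta}\min\Big\{x_i(c,b),\ \frac{b-1+\theta}{c_i}\Big\}\,db .$$
For $b\ge1$ the minimum equals $x_i(c,b)$, because $c_ix_i(c,b)\le\theta$. So the integral over $[1,1+\sqrt\theta]$ is $\sqrt\theta\,\mathbb Ey_i$. Substituting $b=1-\theta U$, the integral over $[1-\theta,1]$ is $\theta\,\mathbb E\min\{z_i,\theta(1-U)/c_i\}$. Hence
$$\bar w_i(c)=|E_i(c)|/\sqrt\theta .$$

*Step 2: Monotonicity.* Let $c'=(t,c_{-i})$ with $t\ge c_i$, and let $(b,\xi)\in E_i(c')$. Put $b'=b-(t-c_i)\xi$. Lemma 1 gives $\xi\le x_i(c,b')$. Moreover,
$$b'\le b\le1+\sqrt\theta\qquad\text{and}\qquad b'-c_i\xi=b-t\xi\ge1-\theta .$$
So the area-preserving linear map $(b,\xi)\mapsto(b',\xi)$ sends $E_i(c')$ into $E_i(c)$. Therefore $\bar w_i(c')\le\bar w_i(c)$.

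*Step 3: Payments.* Draw $I$ uniformly from $[k]$ and $T$ uniformly from $[c_I,H]$. Simulate Algorithm 1 on $(T,c_{-I})$, and call its output $w'$. Pay
$$P_i=c_iw_i+\mathbf 1\{i=I\}\,k(H-c_i)\,w_i' .$$
These payments satisfy (1) and $P_i\ge c_iw_i$. The mechanism is thus truthful in expectation and IR.

*Step 4: Cost and loss.* We have
$$\langle c,w\rangle\le1+\sqrt\theta\,U+\sqrt\theta\,(1-\theta U)\le1+(2-\theta)\sqrt\theta .$$
Finally, $w\ge y$, and $y\succeq x(c,1)$ because the feasible set grows with the budget. For the exact solver, this gives $f(w)\le f(y)\le\mathrm{OPT}_\theta(c)$. ∎

**Remark 1** (One call to a consistent solver). Buy $x(c,b)$ with $b$ uniform on $[0,11]$. Step 2, applied to the region $\{(b,\xi):0<\xi\le x_i(c,b),\ 0\le b\le11\}$, shows that this rule is monotone in expectation.

For any $\alpha\in(0,1)$, the reduction of Babaioff et al. (2015) turns such a rule into an IR mechanism that is truthful in expectation. It runs the rule once, on costs $c'\ge c$ that equal $c$ with probability at least $1-k\alpha$; see Appendix D.4 of Ilyas et al. (2026) for the procurement form. Take $\alpha=1/(110k)$. The cost is at most $11$, and with the exact solver the loss is at most $\mathrm{OPT}(c)$ with probability at least $10/11-1/110=9/10$.

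### A.2. Proof of Theorem 2

**Instance.** We use costs in $[1/2,2]$, which becomes $[1,4]$ after a change of units. Set
$$m=\lceil\theta^{-1/2}\rceil\le2\theta^{-1/2},\qquad n=4m^2,\qquad g=\frac1{8m}.$$
There is a set $V$ of $n$ curated sellers and a set $F$ of $n$ filler sellers, so $k=8m^2\le32/\theta$. Let
$$v(w)=n\min_{i\in V}w_i,\qquad u(w)=n\min_{i\in F}w_i,\qquad f=-v+\tfrac1g\,(1+g-u-v)_+ .$$
Since $u$ and $v$ are concave and nondecreasing, $f$ is convex and nonincreasing. It is also Lipschitz.

At every profile, some optimal bundle is constant within each group. In that bundle each seller accounts for at most $4/n\le\theta$ of the budget. Hence $\mathrm{OPT}_\theta=\mathrm{OPT}$.

We consider profiles in which curated sellers cost $1$, some $j\le m$ filler sellers cost $2-4g$, and the other, *cheap*, filler sellers cost $1-4g\ge1/2$. The average filler cost is $p=1-r$, where
$$r=4g-j/n\in[2g,4g].$$
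Put $u^*=g/r$ and $v^*=1+g-u^*$. The bundle that is constant within groups and has these values costs $v^*+pu^*=1$, and has loss $-v^*$. Note that $u^*=1/4$ when $j=0$, and $u^*=1/2$ when $j=m$.

Suppose the mechanism's expected cost is at most $1+\varepsilon$ at every profile.

*Step 1: The mechanism stays near $u^*$.* Fix a profile as above, and write $u=u(\bar w)$, $v=v(\bar w)$, and $\Delta=v-v^*$. By Jensen's inequality, $f(\bar w)\le\mathrm{OPT}(c)\le-v^*$. That is,
$$(1+g-u-v)_+\le g\Delta .$$
Hence $\Delta\ge0$ and $u\ge u^*-(1+g)\Delta$.

Let $e=\sum_{i\in F}c_i(\bar w_i-u/n)\ge0$. The expected cost is at least $v+pu+e$, so
$$\varepsilon\ \ge\ \Delta+p(u-u^*)+e\ \ge\ (r-pg)\Delta+e\ \ge\ g\Delta+e .$$
The first inequality gives $u-u^*\le\varepsilon/p\le2\varepsilon$. The last gives $\Delta\le8m\varepsilon$ and $e\le\varepsilon$. Thus
$$u^*-16m\varepsilon\le u\le u^*+2\varepsilon,\qquad e\le\varepsilon . \tag{3}$$

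*Step 2: The mechanism moves slowly.* There are at least $n-m\ge3n/4$ cheap sellers, each of cost at least $1/2$. All terms of $e$ are nonnegative, so some cheap seller $i$ has $n\bar w_i\le u+3\varepsilon$.

Raise this seller's cost to $2-4g$. By Fact 1, $\bar w_i$ does not increase. So the value of $u$ at the new profile is at most its old value plus $3\varepsilon$.

*Step 3: Combine.* Start at $j=0$ and apply Step 2 a total of $m$ times. Using (3) at the first and last profiles,
$$\tfrac12-16m\varepsilon\le\tfrac14+2\varepsilon+3m\varepsilon .$$
Therefore $\varepsilon\ge1/(84m)\ge\sqrt\theta/168$. ∎

# B. Omitted Proofs from Section 3.3

In this appendix, $x$ is the exact solver. The envelope (2) with payments (1) is deterministic, truthful, and IR. Rounding reports down cannot increase $\mathrm{OPT}$, and true costs are at most twice the rounded ones. It therefore suffices to bound loss and cost at $c\in\Gamma$, and then double the cost bound.

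### B.1. Proof of Theorem 3

For each $b$ the rule is an envelope, which proves the claims about incentives and calls. Now let $A$ be $\eta$-accurate and fix $c\in\Gamma$. The loss bound follows from
$$w\ge A(c,b+\eta)\succeq x(c,b)\succeq x(c,1).$$

*Step 1: An approximate shear.* Let $c'=(c_i+D,c_{-i})$ with $D>0$, and let $y=A(c',b+\eta)$. We claim that
$$0<\xi\le y_i-\eta/D\quad\Longrightarrow\quad b-D\xi\ge0\ \text{ and }\ x_i(c,b-D\xi)\ge\xi . \tag{4}$$
Indeed, $\langle c,y\rangle\le b+\eta-Dy_i\le b-D\xi$. So $z=x(c,b-D\xi)$ is defined and $z\succeq y$. If $z_i<\xi$, then $\langle c',z\rangle\le b$, so $y\succeq x(c',b)\succeq z$. This forces $y=z$, contradicting $z_i<\xi\le y_i$.

*Step 2: A maximal inequality.* Let $a_i(b)$ be the largest value of
$$\big(A_i((t,c_{-i}),b+\eta)-\eta/c_i\big)_+$$
over grid points $t>c_i$, or zero if there are none. Then
$$w_i\le A_i(c,b+\eta)+a_i(b)+\eta/c_i . \tag{5}$$

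For $\lambda>0$, let $G_\lambda=\{b'\in[0,2]:x_i(c,b')>\lambda\}$. Suppose $b\in[1,2]$ and $a_i(b)>2\lambda$, with the maximum attained at $t=c_i+D$. Since $t\ge2c_i$, we have $\eta/D\le\eta/c_i$. So (4) applies to every $\xi\in(\lambda,2\lambda]$. It follows that $G_\lambda$ contains $[b-2D\lambda,b-D\lambda)$, which is half of the interval $[b-2D\lambda,b]$.

We use the one-sided maximal inequality (Riesz, 1932). For measurable $G\subset\mathbb R$ and $\alpha\in(0,1)$, it states that
$$\big|\{b:\ |G\cap[b-h,b]|>\alpha h\text{ for some }h>0\}\big|\le|G|/\alpha .$$
Letting $\alpha\uparrow1/2$ gives $|\{b\in[1,2]:a_i(b)>2\lambda\}|\le2|G_\lambda|$. Integrating over $\lambda$,
$$\int_1^2a_i(b)\,db\le4\int_0^\infty|G_\lambda|\,d\lambda=4\int_0^2x_i(c,b)\,db .$$

*Step 3: Sum over sellers.* Since $\langle c,x(c,b)\rangle\le b$, inequality (5) gives
$$\mathbb E\langle c,w\rangle\le\Big(\frac32+\eta\Big)+4\int_0^2b\,db+k\eta=\frac{19}2+(k+1)\eta .$$
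Doubling proves the theorem. ∎

### B.2. Proof of Theorem 4

Let $\mathcal S(N,M)$ be the set of nondecreasing sequences $\sigma=(\sigma_0,\dots,\sigma_M)$ with entries in $\{0,\dots,N-1\}$. Write $\sigma\sim\tau$ if
$$\sigma_j\le\tau_{j+1}\quad\text{and}\quad\tau_j\le\sigma_{j+1}\qquad\text{for all }0\le j<M .$$
Let $d(N)$ be the number of iterations of $N\mapsto\lceil\log_2N\rceil+1$ needed to reach a value at most $3$. Then $d(N)\le\log^*N+O(1)$.

**Lemma 2** (Stable interior point). *Let $d=d(N)$ and $M=3\cdot2^d-2$. There is an integer-valued map $\Phi$ on $\mathcal S(N,M)$ such that, for every $\sigma$,*
$$\sigma_0\le\Phi(\sigma)\le\sigma_M\qquad\text{and}\qquad|\{\Phi(\tau):\tau\sim\sigma\}|\le3^{d+1}.$$

*Proof.* We use induction on $d$. If $d=0$, then $N\le3$ and we take $\Phi(\sigma)=\sigma_0$.

Otherwise, let $\Phi'$ and $M'$ be given by the lemma for $N'=\lceil\log_2N\rceil+1$. Put $m=M'+1$, so that $M=2m$. A *block of height $h$* is a set $\{a2^h,\dots,(a+1)2^h-1\}$ with $a$ a nonnegative integer.

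*Step 1: Pass to heights.* For $0\le s\le M'$, let $\Lambda_s(\sigma)$ be the least height of a block containing both $\sigma_{m-s-1}$ and $\sigma_{m+s+1}$. Then $\Lambda(\sigma)\in\mathcal S(N',M')$.

If $\tau\sim\sigma$ and $s<M'$, then
$$[\tau_{m-s-1},\tau_{m+s+1}]\subseteq[\sigma_{m-s-2},\sigma_{m+s+2}],$$
so $\Lambda_s(\tau)\le\Lambda_{s+1}(\sigma)$. By symmetry, $\Lambda(\tau)\sim\Lambda(\sigma)$.

*Step 2: Define $\Phi$.* Let $h(\sigma)=\Phi'(\Lambda(\sigma))$, and let $I(\sigma)$ be the block of that height containing $\sigma_m$. Mark its first point, its last point, and, if $h(\sigma)>0$, the last point of its left half.

Some marked point lies in $[\sigma_0,\sigma_M]$. If $h(\sigma)=0$, it is $\sigma_m$. Otherwise, $h(\sigma)\le\Lambda_{M'}(\sigma)$ implies that $[\sigma_0,\sigma_M]$ extends beyond the half of $I(\sigma)$ containing $\sigma_m$. It therefore contains a marked point. Let $\Phi(\sigma)$ be the smallest such point.

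*Step 3: Count.* Let $\tau\sim\sigma$. Since $h(\tau)\ge\Lambda_0(\tau)$, the block $I(\tau)$ contains $\tau_{m-1}$ and $\tau_{m+1}$. It therefore contains $\sigma_m$, which lies between them. So, for fixed $\sigma$, the block $I(\tau)$ is determined by its height.

By Step 1 and induction, there are at most $3^d$ possible heights. Each block has at most three marked points. ∎

*Proof of Theorem 4.* Suppose first that $f$ takes $N$ values. Label them $0,\dots,N-1$ from the largest loss to the smallest, and call the label of $f(w)$ the *quality* of $w$. Take $d,M,\Phi$ from Lemma 2.

*Step 1: The mechanism.* Let $\sigma_j(c)$ be the quality of $x(c,1+j/M)$, so that $\sigma(c)\in\mathcal S(N,M)$. Let $y(c,r)$ be a cheapest bundle of quality at least $r$, with ties broken lexicographically.

For $c'=(t,c_{-i})$ with $t>c_i$, adding the two optimality inequalities gives $(t-c_i)\big(y_i(c',r)-y_i(c,r)\big)\le0$. So $y_i(c,r)$ is nonincreasing in $c_i$.

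Define $z(c)=y(c,\Phi(\sigma(c)))$. Since $\sigma_0\le\Phi(\sigma)\le\sigma_M$,
$$f(z(c))\le\mathrm{OPT}(c)\qquad\text{and}\qquad\langle c,z(c)\rangle\le2 .$$
The mechanism buys the envelope $w$ of $z$. It remains to bound its cost.

Fix $c\in\Gamma$. For each $i$, let $c^i=(t_i,c_{-i})$ attain the maximum in (2). Call $i$ *light* if $\sigma(c^i)\sim\sigma(c)$, and *heavy* otherwise.

*Step 2: Light sellers.* Put $r_i=\Phi(\sigma(c^i))$. Then
$$w_i=y_i(c^i,r_i)\le y_i(c,r_i),\qquad\langle c,y(c,r_i)\rangle\le\langle c^i,y(c^i,r_i)\rangle\le2 .$$
Over light sellers, $r_i$ takes at most $3^{d+1}$ values. Grouping them by this value shows that their total cost is at most $2\cdot3^{d+1}$.

*Step 3: Heavy sellers.* Let $i$ be heavy, so that $D=t_i-c_i>0$. Since $\sigma(c^i)\le\sigma(c)$ coordinatewise, there must be $j<M$ with $\sigma_j(c)>\sigma_{j+1}(c^i)$. Put $b_0=1+j/M$ and $b_1=b_0+1/M$.

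For $b\in[b_0,b_1]$, the bundle $x(c,b)$ has quality at least $\sigma_j(c)$. It therefore costs more than $b_1$ at prices $c^i$, which gives $D\,x_i(c,b)>b_1-b$. Integrating,
$$\int_1^2x_i(c,b)\,db\ge\frac1{2M^2D}.$$
On the other hand, $w_i=z_i(c^i)\le2/t_i\le2/D$. Hence $w_i\le4M^2\int_1^2x_i(c,b)\,db$. The total cost of heavy sellers is therefore at most $4M^2\int_1^2b\,db=6M^2$.

After doubling, the cost is at most $4\cdot3^{d+1}+12M^2=O(4^{\log^*N})$.

*Step 4: General losses.* Let $\mathcal R=\{0\}\cup\{x(c,1):c\in\Gamma\}$, and define
$$\hat f(w)=\min\{f(y):y\in\mathcal R,\ y\le w\}.$$
This function is nonincreasing and lower semicontinuous. It satisfies $\hat f\ge f$, and has the same optimum as $f$ at each $c\in\Gamma$. It takes at most $N=1+(1+\log_2H)^k$ values, and $\log^*N\le\log^*(kH)+O(1)$. Applying Steps 1–3 to $\hat f$ completes the proof. ∎

# C. Omitted Proofs from Section 3.4

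### C.1. Proof of Theorem 5

Since $c'\ge c$, we have $w\ge y$ and $P_i\ge c_iw_i$. Also, $\langle c,w\rangle=\langle c',y\rangle\le\beta$.

*Step 1: Truthfulness.* Let $\nu$ be the measure on $[1,H]$ with density $t^{-2}$ and an additional atom of mass $1/H$ at $H$. The law of $c_i'$ is $c_i\nu$ restricted to $[c_i,H]$.

Fix $c_{-i}$ and define $\varphi(t)=t\,\mathbb E\,A_i((t,c_{-i}'),\beta)\ge0$. This function does not depend on $c_i$. The factor $c_i$ in the law cancels the factor $1/c_i$ in the purchase, so
$$\bar w_i(c)=\int_{[c_i,H]}\varphi(t)\,\nu(dt),\qquad\mathbb EP_i(c)=\int_{[c_i,H]}t\,\varphi(t)\,\nu(dt).$$
The first integral is nonincreasing in $c_i$. In the second, writing $t=c_i+\int_{c_i}^tds$ and applying Fubini's theorem gives (1).

*Step 2: Affordability.* Fix $x\in K(c,1)$. Choose $s_i\ge c_ix_i$ with $\sum_is_i=1$, and put $Z_i=\min\{s_i/U_i,\beta\}$. If $\langle c',x\rangle>\beta$, then $Z=\sum_iZ_i\ge\beta$.

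We have $\Pr[Z_i\ge t]=s_i/t$ for $0<s_i\le t\le\beta$. Therefore
$$\mathbb EZ_i=s_i\big(1+\ln(\beta/s_i)\big),\qquad\mathbb EZ_i^2\le2s_i\beta,$$
where terms with $s_i=0$ vanish. The entropy of $s$ is at most $\ln k$, so
$$\mathbb EZ\le1+\ln\beta+\ln k\le\beta/2 .$$
By independence, $\operatorname{Var}Z\le2\beta$. Chebyshev's inequality gives $\Pr[Z\ge\beta]\le8/\beta$. ∎

### C.2. Proof of Theorem 6

We may assume that $k$ is large and $1\le\beta\le\ln k$. Represent a query $(p,b)$ by $q=p/b$, with infinite entries if $b=0$. The law of $q$ depends only on the reports. Write $w(c;y)$ for the random purchase on reports $c$ when the answer is $y$.

For a bundle $y$, let $f_y(w)$ be $0$ if $w\ge y$ and $1$ otherwise. Its exact solver answers $y$ if $\langle q,y\rangle\le1$, and $0$ otherwise. The *null solver* always answers $0$, and is exact for a constant loss.

**Instance.** Let $s=\lfloor\sqrt k\rfloor$ and $\zeta_i=\mathbb E\,w_i(\mathbf 1;0)$. The cost guarantee for the null solver gives $\sum_i\zeta_i\le\beta$. So at most $20s\beta$ sellers have $\zeta_i>1/(20s)$. Choose a set $S$ of $s$ other sellers, and put
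$$x=\frac{\mathbf 1_S}{2s},\qquad L=\Big\lfloor\frac{\ln s}{\ln(10\beta)}\Big\rfloor,\qquad R_\ell=(10\beta)^\ell .$$
For $i\in S$ and $1\le\ell\le L$, define the set of queries
$$Q_{i\ell}=\{q:\ R_{\ell-1}<q_i\le R_\ell,\ \langle q,x\rangle\le1\}.$$

Fix such $i$ and $\ell$. Let $c'$ be the profile with $c_i'=R_\ell\le s\le H$ and all other costs $1$. In Steps 1 and 2, probabilities refer to the run on reports $c'$.

*Step 1: The query does not overprice seller $i$.* Monotonicity for the null solver and Markov's inequality give
$$\Pr\big[w_i(c';0)\ge1/(2s)\big]\le2s\zeta_i\le1/10 .$$
Let $y$ be either $x$ or $e_i/R_\ell$. In both cases $\langle c',y\rangle\le1$ and $y_i\ge1/(2s)$. For the loss $f_y$, the purchase must dominate $y$ with probability at least $9/10$. Runs with answer $0$ contribute at most $1/10$ to this probability. Hence
$$\Pr\big[\langle q,y\rangle\le1\text{ and }w(c';y)\ge y\big]\ge8/10 . \tag{6}$$
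Taking $y=e_i/R_\ell$ gives $\Pr[q_i>R_\ell]\le2/10$.

*Step 2: The query does not underprice seller $i$.* Let $a=e_i/R_{\ell-1}$, which costs $10\beta$ at $c'$. For $j\ne i$, consider the loss that equals $0$ if $w\ge a$, equals $1$ if $w\ge e_j$ but $w\not\ge a$, and equals $2$ otherwise. Its optimum at $c'$ is $1$.

On the event $G=\{q_i\le R_{\ell-1}\}$, its exact solver answers $a$, whatever $j$ is. The cost guarantee gives
$$\mathbb E\big[\langle c',w(c';a)\rangle\mathbf 1_G\big]\le\beta .$$
By Markov's inequality, $\Pr[G\text{ and }w(c';a)\ge a]\le1/10$. By averaging, some $j\ne i$ has
$$\Pr[G\text{ and }w_j(c';a)\ge1]\le\beta/(k-1)\le1/10 .$$
For this $j$, the reduction misses the optimum on the rest of $G$, which can happen with probability at most $1/10$. Thus $\Pr[G]\le3/10$.

*Step 3: Each scale must be paid for.* Combining (6) for $y=x$ with the two bounds on $q_i$,
$$\Pr\big[q\in Q_{i\ell}\text{ and }w(c';x)\ge x\big]\ge3/10 .$$
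Consider the solver that answers $x$ on $Q_{i\ell}$ and $0$ elsewhere. With this solver, $\bar w_i(c')\ge3/(20s)$.

For the run on reports $\mathbf 1$, define
$$\mu_{i\ell}=\mathbb E\big[w_i(\mathbf 1;x)\,\mathbf 1\{q\in Q_{i\ell}\}\big].$$
With the same solver, $\bar w_i(\mathbf 1)\le\mu_{i\ell}+\zeta_i$. The reduction is truthful for this solver, so Fact 1 gives
$$\mu_{i\ell}\ge\frac3{20s}-\frac1{20s}=\frac1{10s}.$$

*Step 4: Sum over scales.* Run the reduction on reports $\mathbf 1$ with the exact solver for $f_x$. This solver answers $x$ on every $Q_{i\ell}$. For fixed $i$ these sets are disjoint, so
$$\beta\ \ge\ \sum_{i\in S}\bar w_i(\mathbf 1)\ \ge\ \sum_{i\in S}\sum_{\ell=1}^L\mu_{i\ell}\ \ge\ \frac L{10}.$$
Since $\beta\le\ln k$, we have $L=\Omega(\log k/\log\log k)$. ∎
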